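# CUMULATED PENALTIES ARE NECESSARY: A SHARP LOWER BOUND FOR KRICHEVSKY–TROFIMOV JOINT ORDER ESTIMATION OF MARKOV CHAINS WITH MARKOV REGIME OVER THREE OR MORE LETTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint order of a Markov chain with Markov regime is the pair $(k,m)$, number of hidden states and memory, that produces the process with the smallest number $N$ of parameters. Chambaz and Matias showed that the Krichevsky–Trofimov mixture estimates it consistently when penalized by, essentially, the sum of the BIC penalties of all models up to the current one. We prove that on alphabets of $r\ge3$ letters this sum is optimal to first order, constant included. Among nonnegative penalties that are nondecreasing along the models and consistent for all ergodic processes of this type, the smallest coefficient of $\log n$ is $(1+o(1))N^{3/2}\log N/(12\log r)$ as $N\to\infty$. For symmetric Dirichlet priors of parameter $\beta\ge1/2$, it is multiplied by $2\beta$. For most large orders, we construct a process of that order for which a neighbouring model beats the true one by almost the largest possible margin. In particular, the posterior distribution of the joint order under symmetric Dirichlet priors can be inconsistent.

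**Mathematics Subject Classification.** 62B10, 62F15, 62M05.

**Keywords and phrases.** Markov regime, order estimation, minimal penalty, Krichevsky–Trofimov mixture, non-nested models.

## 1. Introduction

### Markov chains with Markov regime

Let $\mathcal Y$ be an alphabet of $r$ letters, and let $k\ge1$ and $m\ge0$ be integers. A Markov chain with Markov regime (MCMR) is driven by a hidden Markov chain $\{X_t\}$ on $\{1,\dots,k\}$, with transition matrix $A=(a(x,x'))$. Given this chain and the earlier letters, $Y_t$ has law $b(\cdot\,|\,Y_{t-m}^{t-1};X_t)$. We call $Y_{t-m}^{t-1}$ the *context*. The parameter $\theta=(A,b)$ ranges over a product of simplices $\Theta^{k,m}$ of dimension
$$N(k,m)=k(k-1)+kr^m(r-1).$$
Hidden Markov models (HMMs) are the case $m=0$.

The *joint chain* $(X_t,Y_{t-m+1}^t)$ is Markov. We write $\mathbb P\in\Pi^{k,m}$ if $\mathbb P$ is the law of $\{Y_t\}$ for some $\theta\in\Theta^{k,m}$ and some invariant law of the joint chain. Such a parameter and invariant law form a *representation* of $\mathbb P$.

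The sets $\Pi^{k,m}$ increase in each index but are not totally ordered by inclusion. Following Chambaz and Matias [3], we order the pairs $u=(k,m)$ by increasing $N(u)$, break ties by increasing $k$, and denote this ordering by $\prec$. The *order* of $\mathbb P$ is the first $u$ such that $\mathbb P\in\Pi^u$. We set
$$\Sigma(v)=\sum_{w\preccurlyeq v}N(w),\qquad \varphi(v)=\operatorname{card}\{w:w\preccurlyeq v\}.$$

### How heavy must the penalty be?

Code-based order estimation for HMMs goes back to [5,11,12]. Gassiat and Boucheron [7] obtained strong consistency without a prior bound on the order by adding up the BIC penalties of the successive models. Chambaz and Matias extended this to the joint order. By their Remark 3.2, the Krichevsky–Trofimov estimator is strongly consistent with the penalty
$$\Big(\tfrac12\Sigma(v)+\alpha\varphi(v)\Big)\log n,\qquad\alpha>1.\tag{1}$$
They also point out that the consistency of the Bayesian procedure of Boys and Henderson [2], which selects $k$ and $m$ together, is unknown.

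Penalty (1) is much heavier than the BIC penalty $\frac12N(v)\log n$. Its proof allows every model, in turn, to beat its predecessor by a full BIC penalty. One would expect this to be very pessimistic. For Markov chains and location mixtures, the minimal likelihood penalty has order $\log\log n$ [9,14]. For nested hidden models satisfying regularity conditions, BIC is consistent [6,16], and so is the unpenalized marginal likelihood [16]. Gassiat and Rousseau [8] obtain a consistent Bayesian estimator of the number of states under conditions on the prior and the emissions.

The closest negative result is due to Csiszár and Shields [4]. They show that the unpenalized mixture estimator of a Markov order fails for the uniform i.i.d. process when the order is unbounded. None of these works says whether cumulation is needed.

We show that it is. When $r\ge3$, the pessimistic scenario occurs, up to a factor $1-o(1)$, at almost every step of the ordering $\prec$.

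The underlying principle, that a marginal likelihood is governed by the prior mass near the set of true parameters rather than by the dimension, is familiar from singular learning theory [15] and overfitted mixtures [13]. Bounding the number of hidden states by a matrix rank is classical [1,10]. Our contribution is a family of processes for which the order is known exactly and both marginal likelihoods can be controlled.

### Content of the paper

Section 2 defines the estimators. Section 3 states the minimal penalty and derives it from the existence of certain processes, which are constructed in Section 4. Two technical proofs are given in the appendices. Our lower bounds concern mixture estimators on at least three letters. We make no claim about the maximum likelihood and normalized maximum likelihood estimators, which are also studied in [3].

## 2. Estimation procedure

Fix $\beta>0$ and let $u=(k,m)$. Under the prior $\nu_u$ on $\Theta^u$, the rows of $A$ and the laws $b(\cdot|c;x)$ are independent, each symmetric Dirichlet with parameter $\beta$. As in [3], let $\bar{\mathbb P}_\theta$ be the law of $\{Y_t\}$ when $X_1$ is uniform and $Y_1^m$ is uniform and independent of the hidden chain. Set
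$$\mathrm{KT}_u=\int\bar{\mathbb P}_\theta\,\nu_u(\mathrm d\theta),\qquad
\hat u_n=\operatorname*{argmin}_u\big(-\log\mathrm{KT}_u(Y_1^n)+\operatorname{pen}(n,u)\big).$$
The Krichevsky–Trofimov mixture is the case $\beta=1/2$, and the uniform prior is the case $\beta=1$. A penalty is *consistent* if, under every ergodic $\mathbb P\in\bigcup_u\Pi^u$, the estimator $\hat u_n$ equals the order of $\mathbb P$ with probability tending to one.

If $\theta$ is the parameter of a representation of $\mathbb P$, then
$$\mathbb P(y_1^n)\le kr^m\,\bar{\mathbb P}_\theta(y_1^n).\tag{2}$$
Indeed, the invariant law of $X_t$ is at most $k$ times the uniform law, and this inequality is preserved by multiplication by $A$.

We attach two families of vectors to a representation.

- For a nonempty word $p$ of length $|p|\ge m$, the row vector $\xi(p)$ has entries $\Pr(Y_1^{|p|}=p,\ X_{|p|}=x)$.
- For a context $c$ and a word $q$, the column vector $\zeta_c(q)$ gives the probability of emitting $q$ after $c$, as a function of the state that emits the first letter of $q$.

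Write $D_{c,y}=\operatorname{diag}(b(y|c;\cdot))$, and let $cy$ denote the context obtained by appending $y$ to $c$. If $p$ ends with $c$, then
$$\mathbb P(pq)=\xi(p)A\zeta_c(q),\qquad \zeta_c(yq)=D_{c,y}A\,\zeta_{cy}(q),\qquad\zeta_c(\emptyset)=\mathbf 1.\tag{3}$$

A pair of states $(x,x')$ is *fatal* if there are such words $p,q$ with
$$\mathbb P(pq)=0,\qquad\xi(p)(x)>0,\qquad\zeta_c(q)(x')>0.$$
By (3), a fatal pair satisfies $a(x,x')=0$.

Below, $\kappa$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 3. The minimal penalty

**Theorem 3.1.** *Let $r\ge3$ and $\beta>0$.*

*(i) For every $\varepsilon>0$ there is $N_\varepsilon$ such that every nonnegative consistent penalty satisfies, for each $v$ with $N(v)\ge N_\varepsilon$ and all large $n$,*
$$\max_{w\preccurlyeq v}\operatorname{pen}(n,w)\ge(\beta-\varepsilon)\,\Sigma(v)\log n.$$

*(ii) If $\beta\ge1/2$, the penalty $(\beta\Sigma(v)+2\varphi(v))\log n$ is consistent, and even strongly consistent.*

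*Moreover, as $N(v)\to\infty$,*
$$\Sigma(v)\sim\frac{N(v)^{3/2}\log N(v)}{6\log r},\qquad\varphi(v)=o(\Sigma(v)).$$

Part (ii) is due to [3] when $\beta=1/2$. Part (i) rests on the following examples. Write
$$\mathcal I(k)=\big[\sqrt{\log k},\ \log_rk-\sqrt{\log k}\,\big].$$

**Theorem 3.2.** *Let $r\ge3$, $\beta>0$ and $\varepsilon>0$. The following holds for all large enough $k$ and all integers $m,m'\in\mathcal I(k)$. Let $u=(k,m)$, and let $v=(k',m')$ be the first pair with memory $m'$ such that $v\succ u$. There is a stationary mixing law $\mathbb P\in\Pi^v$, of order $u$, such that $\mathbb P$-almost surely*
$$\liminf_{n\to\infty}\frac1{\log n}\log\frac{\mathrm{KT}_v(Y_1^n)}{\mathrm{KT}_u(Y_1^n)}\ge(\beta-\varepsilon)N(u).$$

**Remark 3.3.** For $r\ge3$, these results have the following consequences.

1. For $\beta=1/2$, multiplying (1) by any constant in $(0,1)$ destroys consistency. For $\beta>1/2$, penalty (1) itself is inconsistent.
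2. For HMMs alone, a penalty equivalent to $\frac16k^3\log n$ suffices when $\beta=1/2$ [7]. In the joint problem, a nonnegative nondecreasing penalty must charge the same model $(k,0)$ at least $(1-o(1))\log_rk$ times more.
3. Under the law of Theorem 3.2, the posterior probability of the true order tends to zero almost surely, for every prior on the pairs that charges $v$. This answers the question of Bayesian consistency negatively for symmetric Dirichlet priors. The examples have many states, so they do not address procedures confined to a few small models.

### 3.1. No lighter penalty is consistent

We apply Theorem 3.2 along a chain of pairs that carries almost all of $\Sigma(v)$. Put $x=N(v)$. Let $\mathcal J$ be the set of integers in $[2\sqrt{\log x},\ \frac12\log_rx-2\sqrt{\log x}]$, and let
$$\mathcal C=\{(k,m):m\in\mathcal J,\ x/\log x\le N(k,m)<x\}.$$
The next lemma is proved in Appendix B. It contains the last assertion of Theorem 3.1.

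**Lemma 3.4.** *As $x\to\infty$,*
$$\sum_{w\in\mathcal C}N(w)\sim\Sigma(v)\sim\frac{x^{3/2}\log x}{6\log r},\qquad\varphi(v)=O(\sqrt x\log x).$$
*For large $x$, every $(k,m)\in\mathcal C$ satisfies $k\ge\sqrt x/\log x$ and $\mathcal J\subset\mathcal I(k)$.*

*Proof of Theorem 3.1(i).* We may assume $\varepsilon<\beta$. Let $w\prec w'$ be consecutive elements of $\mathcal C$. Then $w'$ is the first pair with its memory that follows $w$. For large $x$, Theorem 3.2 applies to $(w,w')$ with $\varepsilon/3$ in place of $\varepsilon$.

Under the resulting law, with probability tending to one, $\hat u_n=w$ and
$$\log(\mathrm{KT}_{w'}/\mathrm{KT}_w)(Y_1^n)\ge(\beta-\varepsilon/2)N(w)\log n.$$
For large $n$ these two events intersect, which forces
$$\operatorname{pen}(n,w')-\operatorname{pen}(n,w)\ge(\beta-\varepsilon/2)N(w)\log n.$$
Sum these inequalities along $\mathcal C$. The penalty of the first element is nonnegative, and the last element precedes $v$. The sum omits only one term $N(w)\le x$, so Lemma 3.4 concludes the proof. □

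### 3.2. The cumulated penalty is consistent

The following lemma, proved in Appendix A, serves both here and in Section 4.

**Lemma 3.5.** *Let $\mathbb P$ be stationary and ergodic, and fix $u$.*

*(a) If every representation of $\mathbb P$ in $\Pi^u$ has at least $Z$ fatal pairs, then almost surely $\mathrm{KT}_u(Y_1^n)\le n^{2-\beta Z}\,\mathbb P(Y_1^n)$ eventually.*

*(b) If $\mathbb P\notin\Pi^u$, then almost surely $\mathrm{KT}_u(Y_1^n)\le e^{-\kappa n}\,\mathbb P(Y_1^n)$ eventually.*

*Proof of Theorem 3.1(ii).* We follow [3,7]. Consider a sample with counts $n_1,\dots,n_d$ of total $s\le n$. By Stirling's formula, the ratio of its Dirichlet$(\beta)$ mixture probability to its maximum likelihood is at least
$$\kappa\,(s+1)^{1/2-d\beta}\prod_i(n_i+1)^{\beta-1/2}\ge\kappa\,n^{-(d-1)\beta},$$
because $\beta\ge1/2$ and $\max_in_i\ge s/d$.

Let $\mathbb P$ have order $u$. Apply this bound to each simplex of $\Theta^u$ along a fixed hidden path, sum over the paths, and use (2). This gives
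$$\mathrm{KT}_u(y_1^n)\ge\kappa\,n^{-\beta N(u)}\,\mathbb P(y_1^n).\tag{4}$$
By (4) and Lemma 3.5(b), each of the finitely many $w\prec u$ is eventually not selected.

For $v\succ u$, Markov's inequality and (4) give, with $C$ independent of $v$,
$$\mathbb P(\hat u_n=v)\le Cn^{\beta N(u)}e^{\operatorname{pen}(n,u)-\operatorname{pen}(n,v)}\le Cn^{-2(\varphi(v)-\varphi(u))}.$$
The sum over $v\succ u$ is $O(n^{-2})$, and the Borel–Cantelli lemma applies. □

The ratio $\mathrm{KT}_v/\mathbb P$ is a nonnegative supermartingale, so it is almost surely bounded. Hence (4) also shows that, for $\beta\ge1/2$, the margin in Theorem 3.2 cannot exceed $\beta N(u)$.

## 4. Construction of the examples

This section proves Theorem 3.2. The process will be a sequence of independent experiments on a hidden chain that carries a label with $L$ values. When the number of states is minimal, nearly every state must carry a definite label. Most transitions are then forbidden, and each of them costs the mixture $\beta\log n$. One spare state allows the label to be stored apart from the remaining dynamics, which can then be conjugated freely. We tune the memory required by the experiments so that the spare state is available in $v$ but not in $u$.

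Fix an integer $L\ge2$ with $\beta/L<\varepsilon/2$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in $m,m'\in\mathcal I(k)$. In particular $r^m$ and $r^{m'}$ are $o(k)$. From $N(k,m)=k(k-1+r^m(r-1))$, for large $k$,
$$k<k'\le k+r^{m+1}\ \text{ if }m'\le m,\qquad k-r^{m'+1}<k'\le k-L\ \text{ if }m'>m.\tag{5}$$
For the last inequality, note that $r^{m'}-r^m\ge\frac23r^{m'}\to\infty$, so $N(k-L,m')>N(k,m)$. Thus $k'\sim k$ and $N(u)\sim N(v)\sim k^2$.

Put
$$t_1=\min(m,m'),\quad t_2=\max(m,m'),\quad k_1=\max(k,k'),\quad k_2=\min(k,k').$$
By (5), $\{u,v\}=\{(k_1,t_1),(k_2,t_2)\}$.

### 4.1. Machines and tests

Let $\Gamma\subset(0,1)$ be finite. A *block with spectrum $\Gamma$* is a positive doubly stochastic matrix of size $s=1+|\Gamma|$ whose eigenvalues are $1$ and the elements of $\Gamma$. If $\Gamma\subset(0,1/s)$, an example is
$$s^{-1}\mathbf 1\mathbf 1^\top+\sum_{\lambda\in\Gamma}\lambda\,e_\lambda e_\lambda^\top,$$
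where $(e_\lambda)$ is an orthonormal basis of the vectors with zero sum.

A *machine* is a finite family of blocks with positive weights summing to one. Its chain picks a block according to the weights, starts uniformly in it, and follows that block. Its size is its total number of states. We write $M\oplus M'$ for the union of two machines, with weights multiplied by $L/(L+1)$ and $1/(L+1)$ respectively.

The integers $K$ and $|\Lambda'|$ are given in Table 1. Choose $\Lambda\subset(0,1/K)$ with $K-L$ elements. Split it into sets $\Lambda_1,\dots,\Lambda_L$ whose sizes differ by at most one, and choose $\Lambda'\subset\Lambda_1$. This is possible because $0\le|\Lambda'|=o(k)$ by (5). We use four machines, each with equal weights:

- $R$ has $L$ blocks, with spectra $\Lambda_1,\dots,\Lambda_L$;
- $S$ has $L$ blocks, with spectra $\Lambda',\emptyset,\dots,\emptyset$;
- $I$ has $L$ blocks of size one;
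- $G$ has a single block, with spectrum $\Lambda$.

**Table 1.** The machines $M_1$ and $M_2$. In both cases $M_i$ has size $k_i-1$.

| case | $K$ | $\lvert\Lambda'\rvert$ | $M_1$ | $M_2$ |
|---|---|---|---|---|
| $m'\le m$ | $k-1$ | $k'-k-1$ | $S\oplus G$ | $R$ |
| $m'>m$ | $k'-2$ | $k-k'-L+1$ | $S\oplus R$ | $I\oplus G$ |

In both cases, the machine associated with $v$ contains $G$. We let the block of $G$ vary. Conjugating its action on the zero-sum vectors by maps close to the identity gives other blocks with spectrum $\Lambda$. Since the eigenvalues are distinct, these form a manifold of dimension
$$d=|\Lambda|^2-|\Lambda|.$$
Fix a compact neighbourhood $\mathcal G$ of the initial block in this manifold, consisting of positive matrices.

Put $\eta=1/(2L+2)$, and let $\delta>0$ be small. For disjoint sets $\Gamma_1,\dots,\Gamma_\ell\subset\Lambda$ with $\ell\le L+1$, the *test* $\mathcal T(\Gamma_1,\dots,\Gamma_\ell)$ is a sequence of laws $(W_j)_{j\ge1}$ on pairs (input; output). An input is either a label $g\in\{1,\dots,\ell\}$ or a sign $\sigma\in\{+,-\}$. An output is a label $h$ together with a sign $\tau$. The laws are
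$$W_j(g;h,\tau)=\frac\eta2\,\mathbb 1\{g=h\},\qquad
W_j(\sigma;h,\tau)=\frac{1-\ell\eta}{4\ell}+\delta\sigma\tau\sum_{\lambda\in\Gamma_h}\lambda^j.\tag{6}$$
The *size* of the test is $\sum_h(1+|\Gamma_h|)$. The *test of* a machine with equal weights is the one defined by the spectra of its blocks. It has the same size as the machine.

A machine *performs* a test if an input can be drawn from its state at time $0$, and an output from its state at time $j$, with joint law $W_j$ for all $j\ge1$. The two drawing rules must be independent given the states and must not depend on $j$. Only the values of the signs may depend on the position of the state inside its block.

**Lemma 4.1.** *Suppose that the blocks of a machine are divided into $\ell$ groups of the same weight $\omega\ge1/(L+1)$, and possibly some free blocks. Suppose that each $\lambda\in\Gamma_h$ is an eigenvalue of a block of group $h$ or of a free block. Then, for small $\delta$, the machine performs $\mathcal T(\Gamma_1,\dots,\Gamma_\ell)$.*

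*Proof.* Assign each $\lambda$ to such a block. Choose right and left eigenvectors $e_\lambda,e^*_\lambda$ of that block with $e^*_\lambda e_\lambda=1$. Both have zero sum.

In group $g$, the input is the label $g$ with probability $\eta/\omega\le1/2$ and is a sign otherwise, and the output label is $g$. In a free block, the input is a sign and the output label is uniform. The probability of a sign input together with output label $h$ is then
$$(\omega-\eta)+(1-\ell\omega)/\ell=(1-\ell\eta)/\ell.$$

Consider a block $B$ of size $s_B$. Let $\gamma_B>0$ be the probability of picking $B$, a sign input, and one given output label available in $B$. At the state $x$ of $B$, draw the input sign, and the output sign accompanying $h$, with respective means
$$\sqrt\delta\,s_B\sum_{\lambda\text{ assigned to }B}e^*_\lambda(x),\qquad
\frac{4\sqrt\delta}{\gamma_B}\sum_{\lambda\in\Gamma_h\text{ assigned to }B}e_\lambda(x).$$
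These means lie in $[-1,1]$ for small $\delta$. Given the block, each sign is centred, and their correlation at lag $j$ is $(4\delta/\gamma_B)\sum\lambda^j$, the sum being over the $\lambda\in\Gamma_h$ assigned to $B$. Summing over the blocks gives (6). □

Lemma 4.1 yields three facts.

- **(F1)** $M_2$ and each of the two summands of $M_1$ perform their own tests. Take the blocks as groups.
- **(F2)** $M_1$ performs the test of $M_2$. For $S\oplus G$, the groups are the blocks of $S$, and $G$ is free. For $S\oplus R$, the groups are the blocks of $S$ and the whole of $R$.
- **(F3)** $M_2$ performs the tests of both summands of $M_1$. The machine $R$ performs the test of $S$ with its blocks as groups, and the test of $G$ as a single group. The machine $I\oplus G$ performs the tests of $S$ and $R$ with the blocks of $I$ as groups and $G$ free.

The eigenvectors can be chosen bounded over $\mathcal G$. We therefore fix one $\delta>0$ for which (F1)–(F3) hold whichever block of $\mathcal G$ is used.

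### 4.2. The process

There are two *experiments* $e\in\{1,2\}$ and two *tags* $z\in\{0,1\}$. In experiment 1, both tests $\mathcal T_{1,0}$ and $\mathcal T_{1,1}$ are the test of $M_2$. In experiment 2, $\mathcal T_{2,0}$ is the test of $S$, and $\mathcal T_{2,1}$ is the test of the other summand of $M_1$.

Name three letters of $\mathcal Y$ as $0$, $1$ and $\#$. A *record* consists of six fields, in this order:
$$(e,\ \text{number},\ \text{tag},\ \text{type},\ \text{label},\ \text{sign}).$$
The number is less than $t_2$, the type is "open", "wait" or "close", and the tag and the sign take one bit each. Records are written with a fixed number $s=O(\log t_2)$ of bits. The *frame* of a record $w_1\dots w_s$ is the word
$$1110\,w_10\,w_20\cdots w_s0.$$
Its length is $f=2s+4=O(\log\log k)$, so $3f\le t_1$ for large $k$.

A *round* of experiment $e$ is a word of length $t_e$. It consists of frames numbered $0,\dots,\lfloor t_e/f\rfloor-1$, followed by fewer than $f$ zeros. Only frame $0$ uses the last four fields, and unused fields are filled with zeros. Frame $0$ always shows the tag and the type. It also shows an input in an opening round and an output in a closing round. A sign input is marked by label $0$.

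Define a law $Q$ on infinite binary sequences as follows.

1. Draw independently a uniform $e$, a tag $z$ equal to $0$ with probability $L/(L+1)$, and an integer $j\ge1$ with probability $2^{-j}$.
2. Draw an input and an output from the law $W_{jt_e}$ of $\mathcal T_{e,z}$.
3. Write the opening round, $j-1$ waiting rounds, frame $0$ of the closing round, and then zeros forever.

Finally, let $\mathbb P$ be the following law. Each position carries $\#$ with probability $1/2$, independently. The gaps between successive letters $\#$ are filled with the beginnings of independent sequences of law $Q$. This is a stationary function of an i.i.d. sequence, so it is mixing. For all words $p,q$,
$$\mathbb P(p\#q)=\mathbb P(p)\,\mathbb P(\#q).\tag{7}$$

**Proposition 4.2.** *The law $\mathbb P$ belongs to $\Pi^u\cap\Pi^v$. For every block in $\mathcal G$, it has a representation in $\Pi^v$ whose transition matrix contains one half of that block in a fixed position.*

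*Proof.* Add a state $\star$ to $M_i$. It is the only state that emits $\#$, and it always does so. From every state, the chain jumps to $\star$ with probability $1/2$. Otherwise it follows $M_i$, starting $M_i$ afresh if it was at $\star$. This chain has $k_i$ states. It remains to produce $Q$ from the chain of $M_i$ with memory $t_i$, the preceding $\#$ marking the start.

The last $3f$ letters locate the current position in the format. If they contain $\#$, everything written since then is visible. Otherwise, note that $111$ occurs only at the start of a frame, and that successive frames start fewer than $2f$ letters apart. The window therefore contains the last complete frame, which gives $e$ and the position in the round, unless the final run of zeros has begun. That run is recognized because the window contains no complete frame, or its last complete frame has type "close".

The value of $e$ is drawn in the first frame and copied afterwards. After the opening round, a fair coin chooses between the types "wait" and "close". For the tag there are two rules.

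- When $i=1$ and $e=2$, the tag is $0$ if the hidden state belongs to $S$ and $1$ otherwise. The corresponding summand performs its test, by (F1).
- In all other cases $t_e\le t_i$. The tag is drawn independently in the opening round, and is then copied from $t_e$ letters back. The whole machine performs the required test, by (F1)–(F3).

The label field is written bit by bit, using its conditional law given the block and the earlier bits of the frame. The sign bit is drawn from the current state and the earlier bits of the frame. The input and output sign bits are exactly $jt_e$ steps apart, so the resulting law is $Q$. Emissions after contexts that never occur are chosen arbitrarily. □

### 4.3. The order of the process

For a word $c$, let $\rho(c)$ be the rank of the matrix $(\mathbb P(pq))$, where $p$ ranges over the words ending with $c$ and $q$ over all words. The rank bound on the number of states can be improved by one, thanks to (7).

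**Lemma 4.3.** *Consider a representation of $\mathbb P$ with $s$ states and memory $j$, and a context $c\in\mathcal Y^j$ with $\rho(c)\ge2$. Then $s\ge\rho(c)+1$. If equality holds, every linear relation among the rows $\mathbb P(p\,\cdot)$, for $p$ ending with $c$, also holds among the vectors $\xi(p)A$.*

*Proof.* Let $V$ be the span of these vectors. By (3), a linear map sends $\xi(p)A$ to $\mathbb P(p\,\cdot)$, and the image of $V$ has dimension $\rho(c)$. Both claims therefore follow from $\dim V\le s-1$.

Suppose instead that $V=\mathbb R^s$. Then $A$ is invertible, and (7) gives $\zeta_c(\#q)=\mathbb P(\#q)\mathbf 1$ for all $q$.

Suppose that, for a context $c'$ and a letter $y$, all vectors $\zeta_{c'}(yq)$ are constant, and $\zeta_{c'}(y)=\gamma\mathbf 1$ with $\gamma>0$. Then $D_{c',y}$ is $\gamma$ times the identity. By (3) and the invertibility of $A$,
$$\zeta_{c'y}(q)=\zeta_{c'}(yq)/\gamma\quad\text{for all }q.$$
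By induction, for every word $w$ with $\mathbb P(\#w)>0$,
$$\zeta_{c\#w}(q)=\frac{\mathbb P(\#wq)}{\mathbb P(\#w)}\,\mathbf 1\quad\text{for all }q.$$
Since $\mathbb P(c)>0$, some such $w$ ends with $c$. Then all vectors $\zeta_c(q)$ are constant, and $\rho(c)\le1$. This is a contradiction. □

We now choose useful pasts and futures. Fix an experiment $e$. The past $p(z,\iota,i)$ consists of $\#$, the opening round with tag $z$ and input $\iota$, then $i$ waiting rounds, and the beginning of the next round, stopped just before its tag bit. The future $q(z,o,i')$ continues from that point with tag $z$. It completes $i'\ge0$ further waiting rounds and ends with the closing frame showing the output $o$. By construction,
$$\mathbb P\big(p(z,\iota,i)\,q(z',o,i')\big)=\mathbb 1\{z=z'\}\,C_{e,z}\,2^{-(t_e+1)(i+i')}\,W_{(i+i'+1)t_e}(\iota;o),\tag{8}$$
where $C_{e,z}>0$ and $W$ refers to $\mathcal T_{e,z}$.

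For $i>j$, the last $j$ letters of $p(z,\iota,i)$ do not depend on $(\iota,i)$. **If $j<t_e$, they do not depend on $z$ either.**

**Lemma 4.4.** *Fix $e$ and $z=z'$, write $\mathcal T_{e,z}=\mathcal T(\Gamma_1,\dots,\Gamma_\ell)$, and restrict (8) to $i\ge i_0$, for any $i_0$. The rank of this matrix is at least the size of the test. Its columns with output label $h$ have rank at least $1+|\Gamma_h|$.*

*Proof.* Remove the positive row and column factors, and write $t=t_e$. Keep one row for each label input, and take the differences of the rows with inputs $+$ and $-$. For each $h$, take the sum over $\tau$ of the columns with $i'=0$, and the differences over $\tau$ for all $i'$.

By (6), the resulting matrix is block diagonal. Its first block is $\eta$ times the $\ell\times\ell$ identity. Its second block has entries
$$4\delta\sum_{\lambda\in\Gamma_h}\lambda^{(i+1)t}\lambda^{i't}$$
in row $i$ and column $(h,i')$. The numbers $\lambda^t$ are distinct and nonzero. By the Vandermonde determinant, the second block has rank $\sum_h|\Gamma_h|$, and its columns with label $h$ have rank $|\Gamma_h|$. □

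**Proposition 4.5.** *The order of $\mathbb P$ is $u$.*

*Proof.* Suppose that $\mathbb P\in\Pi^{s,j}$. Ranks add over the two tags when their contexts coincide, because (8) vanishes for $z\ne z'$. Lemmas 4.3 and 4.4 give three bounds.

- Experiment 1 with one tag gives $s\ge k_2$.
- If $j<t_2$, experiment 2 with both tags gives $s\ge k_1$.
- If $j<t_1$, experiment 1 with both tags gives $s\ge2k_2-1$.

If $j\ge t_1$, then $(s,j)$ dominates $u$ or $v$ in both coordinates. If $j<t_1$, then $N(s,j)\ge(2k_2-1)^2>N(u)$ for large $k$. In all cases $(s,j)\succcurlyeq u$, and Proposition 4.2 completes the proof. □

### 4.4. The true model is rigid

**Proposition 4.6.** *Every representation of $\mathbb P$ in $\Pi^u$ has at least $K(K-K/L-1)$ fatal pairs.*

*Proof.* If $m'\le m$, take $(e,z)=(1,0)$. If $m'>m$, take $(e,z)=(2,1)$. In both cases $\mathcal T_{e,z}$ is the test of $R$. We drop $z$ from the notation.

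Let $c$ be the common context of length $m$ of the pasts $p(\iota,i)$ with $i>m$. The first bound in the proof of Proposition 4.5 when $m'\le m$, and the second when $m'>m$, come from $\rho(c)\ge k-1$. So equality holds in Lemma 4.3.

With $\chi=(1-L\eta)/(L\eta)$, formula (6) gives
$$W_j(+;o)+W_j(-;o)=\chi\sum_gW_j(g;o)\quad\text{for all }j\text{ and }o.$$
After the opening round, the process depends on the input only through the output. Hence, for every word $q$,
$$\mathbb P(p(+,i)q)+\mathbb P(p(-,i)q)=\chi\sum_g\mathbb P(p(g,i)q).$$
Lemma 4.3 transfers this relation to the hidden states:
$$\xi(p(+,i))A+\xi(p(-,i))A=\chi\sum_g\xi(p(g,i))A,\qquad i>m.\tag{9}$$
The vector $\xi(p(\iota,i+1))$ is obtained by multiplying $\xi(p(\iota,i))A$ by a matrix that does not depend on $\iota$. So (9) also holds without the factors $A$ when $i>m+1$. From now on we use only such $i$.

Let $U_g$ be the union over $i$ of the supports of $\xi(p(g,i))$. Let $V_h$ be the union of the supports of $A\zeta_c(q)$ over the futures $q(o,i')$ with output label $h$. Define $U'_g$ and $V'_h$ in the same way from $\xi(p(g,i))A$ and $\zeta_c(q)$.

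For $g\ne h$, a past with input $g$ followed by a future with output label $h$ has probability zero. Thus $U_g\cap V_h=\emptyset$, and the sets $C_h=U_h\cap V_h$ are pairwise disjoint.

By (9) without $A$ and by nonnegativity, every vector $\xi(p(\iota,i))$ is supported in $\bigcup_gU_g$. In the product $\xi(p(\iota,i))\cdot A\zeta_c(q)$, with $q$ of output label $h$, only the states of $C_h$ can therefore contribute. Lemma 4.4 gives
$$|C_h|\ge K_h:=1+|\Lambda_h|.$$
The same argument, applied to the product $\xi(p(\iota,i))A\cdot\zeta_c(q)$, shows that the sets $C'_h=U'_h\cap V'_h$ are pairwise disjoint and that $|C'_h|\ge K_h$.

Every pair in $C_g\times C'_h$ with $g\ne h$ is fatal. Since $\sum_hK_h=K$ and $K_h\le K/L+1$, the number of fatal pairs is at least
$$\sum_{g\ne h}K_gK_h\ge K(K-K/L-1).\qquad\square$$

### 4.5. The competing model is flexible

**Proposition 4.7.** *There is an exponent $\Delta=o(k^2)$ such that $\mathrm{KT}_v(y_1^n)\ge\kappa n^{-\Delta}\,\mathbb P(y_1^n)$ for all $n\ge2$ and all $y_1^n$.*

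*Proof.* The set $\mathcal G$ contains at least $\kappa n^d$ matrices whose mutual distances, in the maximum norm on entries, exceed $4/n$. Proposition 4.2 turns them into parameters $\theta^*\in\Theta^v$ that represent $\mathbb P$ and have mutual distances greater than $2/n$.

Fix a compact set $\Theta^\circ$ of positive volume in the interior of $\Theta^v$. The sets
$$E(\theta^*)=(1-1/n)\,\theta^*+n^{-1}\Theta^\circ\subset\Theta^v$$
are disjoint, and each has volume $\kappa n^{-N(v)}$.

Every $\theta\in E(\theta^*)$ is entrywise at least $(1-1/n)\theta^*$. The probability of a joint path involves at most $2n$ entries. Using (2), we get
$$\bar{\mathbb P}_\theta(y_1^n)\ge(1-1/n)^{2n}\,\bar{\mathbb P}_{\theta^*}(y_1^n)\ge\kappa\,\mathbb P(y_1^n).$$

On $E(\theta^*)$, the $(K-L+1)^2$ entries in the position of $G$ are bounded away from zero. The number of other entries is
$$H=k'^2+k'r^{m'+1}-(K-L+1)^2=o(k^2),$$
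and each of them is at least $\kappa/n$. The prior density is proportional to the product of the entries raised to the power $\beta-1$, so it is at least $\kappa n^{-\beta H}$ on $E(\theta^*)$.

Integrating over the union of these sets proves the bound with $\Delta=N(v)-d+\beta H$. This is $o(k^2)$ because $d\sim k^2\sim N(v)$. □

*Proof of Theorem 3.2.* By Propositions 4.2 and 4.5, the mixing law $\mathbb P$ has order $u$ and belongs to $\Pi^v$. By Lemma 3.5(a) and Propositions 4.6 and 4.7, the lower limit in the theorem is almost surely at least
$$\beta K(K-K/L-1)-2-\Delta=\big(\beta-\beta/L-o(1)\big)N(u).$$
This exceeds $(\beta-\varepsilon)N(u)$ for large $k$. □

## Appendix A. Proof of Lemma 3.5

Let $u=(k,m)$. We construct sets $T_n\subset\mathcal Y^n$ that contain $Y_1^n$ eventually, $\mathbb P$-almost surely, and have small mass under $\mathrm{KT}_u$.

Fix $\theta_0\in\Theta^u$. Each closed communicating class of its joint chain carries a unique invariant law, under which $\{Y_t\}$ is ergodic. Call the class *good* if $\{Y_t\}$ then has law $\mathbb P$. A good class provides a representation of $\mathbb P$. Let $\mathcal A$ be the set of joint states from which a good class is accessible. In case (b), $\mathcal A$ is empty.

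**States outside $\mathcal A$.** The other closed classes give finitely many ergodic laws different from $\mathbb P$. Since $\mathbb P$ is extremal among stationary laws, it is not in their convex hull. By compactness, the same is true of the marginals of some length $\ell$. Hence there is a function $\psi$ on $\mathcal Y^\ell$ with mean $0$ under $\mathbb P$ and mean at most $-1$ under each of these laws. If there are no such laws, take $\psi=0$. Put $M=1+\max|\psi|$.

For a word of length $D$, let $\Psi$ be $D^{-1}$ times the sum of $\psi$ over its windows of length $\ell$. Take $D\ge16M\ell$ large. By Cesàro convergence for finite Markov chains, the mean of $\Psi$ on the next $D$ letters is at most $-3/4$ under $\theta_0$, from every $s\notin\mathcal A$. By continuity, it is at most $-1/2$ for all $\theta$ in a neighbourhood $O$ of $\theta_0$.

**States in $\mathcal A$.** For $s\in\mathcal A$, choose a good class accessible from $s$. Let $\mathcal Z_s$ be its set of fatal pairs, and put
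$$a_s(\theta)=\sum_{(x,x')\in\mathcal Z_s}a(x,x').$$
Let $(x,x')\in\mathcal Z_s$ have witnesses $p,q$. Consider a path that goes from $s$ into the class, emits $p$ and arrives at $x$, jumps to $x'$, and emits $q$. It can be chosen so that all its factors other than this jump are positive at $\theta_0$.

Taking $D$ large enough and then $O$ small enough, we obtain the following. From $s$, under any $\theta\in O$, the next $D$ letters contain a word of $\mathbb P$-probability zero with probability at least $\kappa a_s(\theta)$.

**The sets $T_n$.** Discard the first $m+1$ letters and cut the rest into $J\sim n/D$ complete slices of length $D$. Let $T_n(\theta_0)$ be the set of words of positive $\mathbb P$-probability for which the average of $\Psi$ over the slices is at least $-1/8$. This average differs from the ergodic average of $\psi$ by at most $M\ell/D+o(1)$. So $Y_1^n\in T_n(\theta_0)$ eventually, almost surely.

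Let $\theta\in O$ and $\gamma=1/(4M+2)$. If at most $\gamma J$ slices start in $\mathcal A$, the conditional means of $\Psi$ sum to at most $-J/4$. By the Azuma–Hoeffding inequality, this event meets $T_n(\theta_0)$ with probability at most $Ce^{-\kappa n}$.

If more than $\gamma J$ slices start in $\mathcal A$, membership in $T_n(\theta_0)$ requires each of them to avoid the words of probability zero. The Markov property at the starts of these slices gives
$$\bar{\mathbb P}_\theta(T_n(\theta_0))\le Ce^{-\kappa n}+C\sum_{s\in\mathcal A}e^{-\kappa n\,a_s(\theta)},\qquad\theta\in O.\tag{10}$$

**Integration.** Suppose that row $x$ contains $z_x\ge1$ pairs of $\mathcal Z_s$. Fatal entries vanish at $\theta_0$, so $z_x<k$. Under $\nu_u$, the sum of these entries has the law Beta$(\beta z_x,\beta(k-z_x))$, whose Laplace transform at $\kappa n$ is $O(n^{-\beta z_x})$. By independence of the rows,
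$$\int e^{-\kappa n\,a_s(\theta)}\,\nu_u(\mathrm d\theta)=O(n^{-\beta|\mathcal Z_s|}).$$
Cover $\Theta^u$ by finitely many neighbourhoods $O$, and let $T_n$ be the intersection of the corresponding sets. By (10), $\mathrm{KT}_u(T_n)$ is $O(n^{-\beta Z})$ in case (a) and exponentially small in case (b).

Finally, for every $\lambda>0$,
$$\mathbb P\big(Y_1^n\in T_n,\ \mathrm{KT}_u(Y_1^n)>\lambda\,\mathbb P(Y_1^n)\big)\le\mathrm{KT}_u(T_n)/\lambda.$$
Both claims follow from the Borel–Cantelli lemma. □

## Appendix B. Proof of Lemma 3.4

For $m\in\mathcal J$ we have $r^m=o(\sqrt{x/\log x})$. Hence $N(k,m)\sim k^2$ uniformly on $\mathcal C$, and each $m\in\mathcal J$ contributes $(1+o(1))x^{3/2}/3$ to $\sum_{w\in\mathcal C}N(w)$. Since $|\mathcal J|\sim\frac12\log_rx$, this sum has the announced equivalent.

Every pair with $N(k,m)\le x$ satisfies $k\le\min(\sqrt x,\,xr^{-m})$. There are thus $O(\sqrt x\log x)$ such pairs, which bounds $\varphi(v)$. Those outside $\mathcal C$ are of three kinds:

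- $O(\sqrt{x\log x})$ pairs with $m\notin\mathcal J$;
- pairs with $N(k,m)<x/\log x$;
- $O(\log x)$ pairs with $N(k,m)=x$.

Together they contribute $O(x^{3/2}\sqrt{\log x})$ to $\Sigma(v)$, which is negligible.

Finally, for large $x$, every $(k,m)\in\mathcal C$ satisfies $\sqrt x/\log x\le k\le\sqrt x$. Since $\log\log x=o(\sqrt{\log x})$, this implies $\mathcal J\subset\mathcal I(k)$. □
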